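# How Pseudo Mirror Descent Overfits: Gaussian Spikes, Ghost Events and a Codimension Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo mirror descent was proposed for maximizing the likelihood of a Poisson sample over all positive intensities. That likelihood is unbounded, so the convergence theory of the method does not apply to it. We determine what the method does instead. For every sufficiently smooth and rich nonnegative kernel, the log-intensity diverges like $\sqrt{k}$ along a profile that solves a log-determinant program. This holds with minibatches and with any bounded, non-summable step sizes. With full batches and a small step $\eta$, the iterates approach a Gaussian mixture with bandwidths of order $k^{-1/4}$. For $N$ events in dimension $d$, their squared kernel distance to the data is asymptotic to $dN/(4\eta k)$, whatever the kernel and the positions of the events. This replaces the known $\mathcal O(\log k/k)$ bound by an exact law. For data on a manifold, the codimension takes the place of $d$. We also characterize when the method creates *ghost events*, which are masses of order $k^{-1/2}$ at places with no data. With the Gaussian kernel they never occur on an interval, but they do occur in the square.

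## 1. Introduction

Pseudo mirror descent estimates the intensity of a Poisson process by smooth multiplicative updates. The paper *Learning Poisson Intensities with Pseudo Mirror Descent*, cited below as [PMD], presents it as a method for the problem

$$\min_{x>0}\; L(x)=\int x(t)\,\mathrm dt-\int\log x\,\mathrm d\mu,\qquad \mu=\sum_{i=1}^N w_i\delta_{t_i}, \tag{1}$$

where the $t_i$ are the observed events and $w_i=1$ for a single sample path. Problem (1) has no solution, because narrow spikes at the data send $L$ to $-\infty$. The theorems of [PMD] assume a finite optimal value, so they concern the expected likelihood, with fresh data at each step. Both experiments of that paper, however, resample a fixed data set. We therefore ask: *what does the algorithm do on problem (1) itself?*

Yang et al. (2019) and Chakraborty et al. (2022) developed the method further without addressing this question. The strongest applicable results come from reading the update as entropic mirror descent on the squared maximum mean discrepancy (MMD) to $\mu$. For a broad class of convex objectives over measures, Chizat (2022) proved an $\mathcal O(\log k/k)$ rate for such updates, with lower bounds for particular objectives. The continuous-time dynamics appear as a competition model in Jabin & Raoul (2011), and as a kernelized Fisher–Rao flow in Zhu & Mielke (2024). To our knowledge, neither the exact rate nor the shape of the iterates has been determined.

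Work on diverging gradient descent treats other regimes. Soudry et al. (2018) and Ji et al. (2020) study losses with a finite, unattained infimum. Hirai & Sakabe (2024) identify the direction of escape when the gradient stays away from zero. In (1), the infimum is $-\infty$ and yet the gradient tends to zero.

### 1.1. Our Contribution

We find the exact long-run behavior of the method, both for finite samples and for data measures carried by submanifolds.

- **A universal law (Theorem 1).** With full batches and a small constant step $\eta$,
$$\mathrm{MMD}^2(x^{(k)},\mu)\sim\frac{1}{4\eta k}\int \operatorname{codim}\,\mathrm d\mu. \tag{2}$$
The constant involves neither the kernel nor the initialization. We also determine $L(x^{(k)})$ up to $o(1)$, and $x^{(k)}$ up to $o(1)$ in $\mathcal L_1$.
- **Ghost events (Theorem 3).** We identify the mass that remains away from the data at order $k^{-1/2}$, and give an exact criterion for it to vanish. Section 4 exhibits both cases.
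- **Any step size (Theorem 4).** On a finite sample, the limiting profile is unchanged by minibatch noise and by arbitrarily large constant steps.

The proof of Theorem 1 combines Laplace's method (Hwang, 1980) with the idea that variational convergence of convex functions carries over to their gradient flows (Attouch, 1984). Theorem 4 also uses a telescoping identity for time averages, familiar from Hofbauer et al. (1987) and Babichev & Bach (2018).

## 2. Preliminaries on Kernels and Singular Data

Let $X=[0,1]^d$. Let $K$ be a positive definite kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H,\langle\cdot,\cdot\rangle,\|\cdot\|)$. For a signed measure or density $\xi$, put $K\xi=\int K(\cdot,t)\,\xi(\mathrm dt)$. Then $\langle f,K\xi\rangle=\int f\,\mathrm d\xi$, and $\mathrm{MMD}(x,\mu)=\|K(x-\mu)\|$.

**Assumption 1 (Data).** The set $S$ is a finite disjoint union of compact, connected, smooth submanifolds without boundary in the interior of $X$. Its codimension at $y\in S$ is $q(y)\ge1$. We have $\mu=w\sigma$, where $\sigma$ is the volume measure on $S$ and $w$ is positive and continuous.

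A *finite sample* is the case $S=\{t_1,\dots,t_N\}$, in which $\sigma$ is counting measure and $q\equiv d$. We write
$$D=\int q\,\mathrm d\mu ,$$
so that $D=dN$ for one sample path.

**Assumption 2 (Kernel).**

(i) $K\ge0$, and $K(t,t)>0$ for all $t$.

(ii) $\mathcal H$ embeds compactly in $C^2(X)$.

(iii) $\mathcal H$ is dense in $C^2(X)$. If $S$ is infinite, $\mathcal H$ contains $C^\infty(X)$.

Matérn kernels of smoothness greater than 2 satisfy Assumption 2 for every $S$. Gaussian kernels satisfy it for finite samples.

Consider the closed convex cone
$$\mathcal C=\{h\in\mathcal H:\ h\ge0\text{ on }X,\ h=0\text{ on }S\}.$$
By (iii), there is $h_0\in\mathcal C$ with $h_0\ge\operatorname{dist}(\cdot,S)^2$, and there is $h_1\in\mathcal H$ with $h_1=q/2$ on $S$. For finite $S$, this uses the fact that approximations from a dense subspace can match finitely many continuous linear functionals exactly.

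Let $A_y(h)$ be the Hessian of $h$ at $y\in S$, restricted to the normal space of $S$. Define the *limit profile*

$$h_*=\operatorname*{argmax}_{h\in\mathcal C}\Big\{J(h)-\tfrac14\|h\|^2\Big\},\qquad J(h)=\frac12\int\log\det A_y(h)\,\mu(\mathrm dy). \tag{3}$$

The functional $J$ is concave, is finite at $h_0$, and grows at most logarithmically. It is weakly upper semicontinuous by (ii) and Fatou's lemma. Hence $h_*$ exists and is unique, and $A_y(h_*)\succ0$ for almost every $y$. The identity $J(\lambda h)=J(h)+\frac D2\log\lambda$ and first-order optimality give

$$\|h_*\|^2=D,\qquad J(h)\le J(h_*)+\tfrac12\langle h_*,h-h_*\rangle\quad\text{for all }h\in\mathcal C. \tag{4}$$

Fix a small $\rho>0$, and let $U=\{y+u: y\in S,\ u\text{ normal to }S\text{ at }y,\ |u|<\rho\}$ be a tubular neighborhood of $S$. For a finite sample, $U$ is a union of disjoint balls $B_i$. Write $\mathcal N(\cdot\,;\Sigma)$ for the centered Gaussian density with covariance $\Sigma$, and set
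$$G_R(y+u)=w(y)\,\mathcal N\big(u;(RA_y(h_*))^{-1}\big)\ \text{ on }U,\qquad G_R=0\ \text{ off }U.$$

## 3. Pseudo Mirror Descent on Fixed Data

Algorithm 1 is the method of [PMD], with its kernel pseudo-gradient, applied to a fixed data measure.

**Algorithm 1.** Start from a positive continuous function $x^{(0)}$. For $k=0,1,\dots$:

1. Choose a batch $\mu_k$. The full batch is $\mu_k=\mu$.
2. Compute $g_k=K(x^{(k)}-\mu_k)$.
3. Set $x^{(k+1)}=x^{(k)}\exp(-\eta_kg_k)$.

Throughout, we write
$$\theta_k=\log\frac{x^{(k)}}{x^{(0)}}\in\mathcal H,\qquad s_k=1+\sum_{j<k}\eta_j,\qquad R_k=\sqrt{s_k}.$$

### 3.1. Exact Asymptotics

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $\bar\eta>0$ such that, with full batches and $\eta_k\equiv\eta\in(0,\bar\eta]$, the following hold as $k\to\infty$.*

*(a) In $\mathcal H$, we have $\theta_k/R_k\to-h_*$ and $R_kg_k\to h_*/2$. In particular, (2) holds.*

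*(b) $L(x^{(k)})=-\frac D4\log(\eta k)+E_*+o(1)$, where*
$$E_*=\int(1-\log w)\,\mathrm d\mu+\frac D2\log2\pi-J(h_*).$$

*(c) $\|x^{(k)}-G_{R_k}\|_{\mathcal L_1}\to0$.*

On a finite sample, the method thus becomes a Gaussian kernel estimator, even if $K$ is not Gaussian. The spike at $t_i$ has mass $w_i$ and covariance $(\eta k)^{-1/2}\nabla^2h_*(t_i)^{-1}$.

On a manifold, the likelihood can diverge along sequences that approach the wrong distribution (Loaiza-Ganem et al., 2022). Part (c) shows that this algorithm recovers the right density $w$. Part (b) reads the codimension off the training curve, much as Tempczyk et al. (2022) read it off the response of the likelihood to added noise.

**Remark 2.** *The smoothness threshold is sharp. For a finite sample and a Matérn kernel of smoothness $\alpha<2$,*
$$\limsup_{k\to\infty} \frac{L(x^{(k)})}{\log k}\le-\frac{D}{2\alpha}<-\frac D4 .$$
*(See Appendix B.2.)*

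### 3.2. Ghost Events

Let $S$ be finite, and let $\mathcal H_1\supset\mathcal C$ be the subspace of functions that vanish on $S$ together with their gradients. Let $h_\circ$ be the unique maximizer of $J-\frac14\|\cdot\|^2$ over those $h\in\mathcal H_1$ with $\nabla^2h(t_i)\succeq0$ for all $i$. This is problem (3) without the global sign constraint. The Lagrange multiplier of that constraint is visible in the iterates.

**Theorem 3.** *In the setting of Theorem 1, let $S$ be finite. There is a finite measure $\nu\ge0$, carried by $\{h_*=0\}\setminus S$, such that for every sufficiently small $\rho$,*
$$\sqrt{\eta k}\;x^{(k)}\mathbf 1_{X\setminus U}\to\nu\quad\text{weakly.}$$
*Moreover, $\nu=0$ if and only if $h_\circ\ge0$ on $X$.*

By contrast, at a point where $h_*>0$, Theorem 1(a) shows that the intensity decays exponentially in $\sqrt k$.

### 3.3. Minibatches and Arbitrary Step Sizes

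For large steps, the masses of the spikes need not settle. A single narrow spike roughly follows the Ricker map $m\mapsto me^{\eta K(t_1,t_1)(w_1-m)}$, which can be chaotic (May, 1974). The profile and the spike widths are nevertheless unaffected.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $S$ finite. Let the steps $\eta_k>0$ be deterministic and bounded, with $\sum_k\eta_k=\infty$. Let the $\mu_k$ be random nonnegative measures on $S$, of uniformly bounded mass, with $\mathbb E[\mu_k\mid\mu_0,\dots,\mu_{k-1}]=\mu$. Then the following hold almost surely.*

*(a) $\theta_k/R_k\to-h_*$ in $\mathcal H$.*

*(b) For small $\rho$, the normalized restriction of $x^{(k)}$ to $B_i$ is within $o(1)$ in $\mathcal L_1$ of a Gaussian density with covariance $(R_k\nabla^2h_*(t_i))^{-1}$, whose mean tends to $t_i$.*

*(c) For every positive integrable intensity $x^*$, the expected negative log-likelihood satisfies*
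$$\int\big(x^{(k)}-x^*\log x^{(k)}\big)\sim\sqrt{s_k}\int h_*x^*\longrightarrow+\infty.$$

Part (c) concerns the objective analyzed in [PMD]. When a fixed pool of data is resampled, that objective eventually diverges, for constant steps and for steps of order $1/k$ alike.

## 4. Examples with the Gaussian Kernel

In this section $K(t,t')=\exp(-|t-t'|^2/2b^2)$ and $S$ is finite.

### 4.1. The Interval: Bandwidths by Matrix Scaling

Let $K_1$ be the reproducing kernel of $\mathcal H_1$. It is the covariance of the Gaussian process with kernel $K$, conditioned on zero values and slopes at the data. Put $\Gamma_{ij}=\partial_t^2\partial_{t'}^2K_1(t_i,t_j)$.

**Proposition 5.** *If $d=1$, then $\nu=0$ for every sample. The spike at $t_i$ has asymptotic variance $\gamma_i/(w_i\sqrt{\eta k})$, where $\gamma$ is the unique positive solution of*
$$\gamma_i\sum_j\Gamma_{ij}\gamma_j=w_i,\qquad i=1,\dots,N.$$

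This system is a symmetric matrix scaling problem (Sinkhorn, 1964). For a single event of unit weight, the variance is $b^2/\sqrt{2\eta k}$.

### 4.2. The Square: Five Events and a Ghost

**Proposition 6.** *Let $d=2$ and $b=0.1$. Place five events of unit weight at the vertices of a regular pentagon centered in $X$, with one vertex pointing toward a corner. If the pentagon is small enough, then $\nu\ne0$.*

## 5. Conclusion

On the likelihood problem for which it was proposed, pseudo mirror descent diverges in a way governed by the single convex program (3). The solution of that program gives the spike widths, its Lagrange multiplier gives the ghost events, and its homogeneity gives the constant in (2). The results are asymptotic: we do not estimate when this regime begins, which may be very late for closely spaced events.

## References

[PMD] *Learning Poisson Intensities with Pseudo Mirror Descent.*

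Attouch, H. *Variational Convergence for Functions and Operators.* Pitman, 1984.

Babichev, D. and Bach, F. Constant step size stochastic gradient descent for probabilistic modeling. In *UAI*, 2018.

Chakraborty, A., Rajawat, K., and Koppel, A. Sparse representations of positive functions via first and second-order pseudo-mirror descent. *IEEE Transactions on Signal Processing*, 2022. arXiv:2011.07142.

Chizat, L. Convergence rates of gradient methods for convex optimization in the space of measures. *Open Journal of Mathematical Optimization*, 2022. arXiv:2105.08368.

Hirai, H. and Sakabe, K. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In *FOCS*, 2024.

Hofbauer, J., Hutson, V., and Jansen, W. Coexistence for systems governed by difference equations of Lotka–Volterra type. *Journal of Mathematical Biology*, 25, 1987.

Hwang, C.-R. Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 8, 1980.

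Jabin, P.-E. and Raoul, G. On selection dynamics for competitive interactions. *Journal of Mathematical Biology*, 63, 2011.

Ji, Z., Dudík, M., Schapire, R. E., and Telgarsky, M. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

Karlin, S. *Total Positivity.* Stanford University Press, 1968.

Loaiza-Ganem, G., Ross, B. L., Cresswell, J. C., and Caterini, A. L. Diagnosing and fixing manifold overfitting in deep generative models. *TMLR*, 2022.

May, R. M. Biological populations with nonoverlapping generations: stable points, stable cycles, and chaos. *Science*, 186, 1974.

Neveu, J. *Discrete-Parameter Martingales.* North-Holland, 1975.

Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35, 1964.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

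Steinwart, I., Hush, D., and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

Tempczyk, P., et al. LIDL: local intrinsic dimension estimation using approximate likelihood. In *ICML*, 2022.

Yang, Y., Wang, H., Kiyavash, N., and He, N. Learning positive functions with pseudo mirror descent. In *NeurIPS*, 2019.

Zhu, J.-J. and Mielke, A. Kernel approximation of Fisher–Rao gradient flows. arXiv:2410.20622, 2024.

# Appendix

## A. Basic Estimates

Write $x_k=x^{(k)}$, $x_\theta=x^{(0)}e^\theta$ and $F(\theta)=L(x_\theta)$. The functional $F$ is convex on $\mathcal H$, with $\nabla F(\theta)=K(x_\theta-\mu)$. The iteration is $\theta_{k+1}=\theta_k-\eta_kg_k$ with $\theta_0=0$. Put
$$f_k=-\theta_k/R_k,\qquad F_R(f)=F(-Rf)+\tfrac D2\log R,\qquad \bar K=\max K.$$
The positive constants $c,C$ may change from line to line. When a parameter $\varepsilon$ is present, $o(1)$ refers to fixed $\varepsilon$, and the constant in $C\varepsilon$ does not depend on $\varepsilon$. By Assumption 2(ii), weak convergence in $\mathcal H$ implies convergence in $C^2$.

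**Lemma 7.** *If $\eta_k\le\eta_{\max}$ and $\mu_k(X)\le B$, then $\int x_k\le\bar m$ for all $k$, where $\bar m$ depends only on $K$, $x^{(0)}$, $B$ and $\eta_{\max}$. In particular, $\|g_k\|\le C$.*

*Proof.* Partition $X$ into finitely many cells such that $K(t,t')\ge\kappa>0$ whenever $t$ and $t'$ lie in the same cell. Since $K\ge0$, the mass $m_k$ of a cell satisfies
$$m_{k+1}\le m_k\exp\{\eta_k(\bar KB-\kappa m_k)\}.$$
If $m_k\ge\bar KB/\kappa$, then $m_{k+1}\le m_k$. Otherwise $m_{k+1}\le(\bar KB/\kappa)e^{\eta_{\max}\bar KB}$. ∎

On $U$, write $\mathrm dt=j(y,u)\,\mathrm du\,\sigma(\mathrm dy)$. The Jacobian $j$ is continuous, is bounded above and away from zero, and has $j(y,0)=1$. Define
$$Z_y(\theta)=\int_{|u|<\rho}\frac{x_\theta(y+u)}{x_\theta(y)}\,j(y,u)\,\mathrm du,\qquad m_y=x_\theta(y)Z_y(\theta).$$
Then
$$F(\theta)=\int_{X\setminus U}x_\theta+\int(m_y-w\log m_y)\,\mathrm d\sigma+\int\log Z_y(\theta)\,\mathrm d\mu. \tag{5}$$
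The middle integrand is at least $w-w\log w$. It is also at least $m_y/2-C$.

**Lemma 8.** *(a) For all $\theta$, $\log Z_y(\theta)\ge-\frac q2\log(1+\|\theta\|)-C$. Hence $F_R(f)\ge-\frac D2\log(1+\|f\|)-C$ for $R\ge1$.*

*In (b) and (c), let $R_n\to\infty$ and $f_n\rightharpoonup f$ be arbitrary sequences.*

*(b) If $f\in\mathcal C$, then $\liminf R_n^{q/2}Z_y(-R_nf_n)\ge(2\pi)^{q/2}\det A_y(f)^{-1/2}$, where the right side may be infinite.*

*(c) $\liminf F_{R_n}(f_n)\ge E_*-\frac12\langle h_*,f-h_*\rangle$.*

*Proof.* Pair $u$ with $-u$ and apply the arithmetic–geometric mean inequality. This gives
$$Z_y(\theta)\ge\int_{|u|<\rho}\omega(y,u)\exp\Big\{\tfrac12\big[\theta(y+u)+\theta(y-u)-2\theta(y)\big]\Big\}\,\mathrm du,$$
where $\omega\ge c$ is continuous, does not depend on $\theta$, and has $\omega(y,0)=1$.

The exponent is at least $-C\|\theta\||u|^2$. Restricting the integral to $|u|<\rho(1+\|\theta\|)^{-1/2}$ proves the first claim in (a), and (5) gives the second.

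For (b), substitute $u=v/\sqrt{R_n}$. The exponent tends to $-\frac12v^\top A_y(f)v$, and Fatou's lemma applies.

For (c), we may assume that the lower limit is finite and, passing to a subsequence, that it is a limit. By (5) and (a), the masses $\int x^{(0)}e^{-R_nf_n}$ are bounded, which forces $f\ge0$. Also $F_{R_n}(f_n)\ge R_n\int f_n\,\mathrm d\mu-C$, so $\int f\,\mathrm d\mu\le0$. Thus $f\in\mathcal C$.

By (a), the functions $y\mapsto\log(R_n^{q/2}Z_y(-R_nf_n))$ are uniformly bounded below. Now (5), (b) and Fatou's lemma give
$$\liminf F_{R_n}(f_n)\ge E_*+J(h_*)-J(f),$$
and (4) finishes the proof. ∎

**Lemma 9.** *For $\varepsilon\in(0,1)$, put $h_\varepsilon=h_*+\varepsilon h_0$. There is $\phi_\varepsilon\in\mathcal H$ such that the functions*
$$\vartheta_R=-Rh_\varepsilon+h_1\log R+\phi_\varepsilon$$
*satisfy*
$$\limsup_{R\to\infty}\Big[F(\vartheta_R)+\tfrac D2\log R\Big]\le E_*+C\varepsilon,\qquad \lim_{\varepsilon\to0}\limsup_{R\to\infty}\|x_{\vartheta_R}-G_R\|_{\mathcal L_1}=0.$$

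*Proof.* By density, choose $\phi_\varepsilon$ so that
$$\tilde w(y)=x^{(0)}(y)e^{\phi_\varepsilon(y)}(2\pi)^{q/2}\det A_y(h_\varepsilon)^{-1/2}$$
satisfies $|\log(\tilde w/w)|\le\varepsilon$ on $S$.

The mass of $x_{\vartheta_R}$ outside $U$ tends to zero. On $U$, use the coordinates $(y,v)$ with $u=v/\sqrt R$. In these coordinates, the density of $x_{\vartheta_R}\,\mathrm dt$ tends pointwise to $\tilde w(y)\mathcal N(v;A_y(h_\varepsilon)^{-1})$. It is dominated by $C_\varepsilon e^{-\varepsilon|v|^2+C|v|}$, so it converges in $\mathcal L_1$. Therefore
$$F(\vartheta_R)+\tfrac D2\log R\to\int(\tilde w-w\log\tilde w)\,\mathrm d\sigma+\tfrac D2\log2\pi-J(h_\varepsilon).$$
Since $J(h_\varepsilon)\ge J(h_*)$, this limit is at most $E_*+C\varepsilon$.

In the same coordinates, $G_R\,\mathrm dt$ converges in $\mathcal L_1$ to $w(y)\mathcal N(v;A_y(h_*)^{-1})$. By Scheffé's lemma, the distance between the two limits vanishes as $\varepsilon\to0$. ∎

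## B. Proof of Theorem 1 and its Remark

### B.1. Proving Theorem 1

Take $\bar m$ from Lemma 7 with $\eta_{\max}=1$, and set $\bar\eta=\min\{1,1/(\bar K\bar m)\}$. The mass $\int x_\theta$ is convex in $\theta$. Hence, on the segment $[\theta_k,\theta_{k+1}]$,
$$0\le\langle f,\nabla^2F(\theta)f\rangle=\int f^2x_\theta\le\|f\|^2/\eta.$$
It follows that $g_{k+1}=T_kg_k$ for a self-adjoint operator $0\preceq T_k\preceq I$. So $\|g_k\|$ is nonincreasing, and convexity gives
$$F(\theta_k)-F(\theta_{k+1})\ge\eta\langle g_{k+1},g_k\rangle\ge\eta\|g_{k+1}\|^2. \tag{6}$$
The Hessian bound also gives $F(\theta_{k+1})\le F(\theta_k)-\frac\eta2\|g_k\|^2$. With convexity, this yields the usual inequality
$$\|\theta_{k+1}-\vartheta\|^2\le\|\theta_k-\vartheta\|^2+2\eta\big[F(\vartheta)-F(\theta_{k+1})\big]\quad\text{for all }\vartheta\in\mathcal H. \tag{7}$$

**Step 1: the sequence $f_k$ is bounded.** Let $Y_n=\max_{k\le n}\|\theta_k\|/R_n$, and take $\vartheta=\vartheta_{R_n}$ with $\varepsilon=\frac12$. Then $\|\vartheta\|\le CR_n$. By Lemmas 8(a) and 9,
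$$F(\vartheta)-F(\theta_k)\le C+\tfrac D2\log(1+Y_n)\qquad(k\le n).$$
Summing (7) gives $Y_n^2\le C+C\log(1+Y_n)$, so $Y_n\le C$. Applying Lemma 8(c) along weakly convergent subsequences, we obtain
$$F_{R_k}(f_k)\ge E_*-\tfrac12\langle h_*,f_k-h_*\rangle-o(1). \tag{8}$$

**Step 2: the profile.** Fix $\varepsilon$ and put $V_k=\theta_k-\vartheta_{R_k}$. Then
$$V_k=R_k(h_\varepsilon-f_k+o(1)),\qquad \vartheta_{R_{k+1}}-\vartheta_{R_k}=-\frac{\eta}{2R_k}(h_\varepsilon+o(1)).$$
Apply (7) with $\vartheta=\vartheta_{R_{k+1}}$, and use (8) and Lemma 9:
$$\|V_{k+1}\|^2-\|V_k\|^2\le\eta\big[\langle h_\varepsilon,h_\varepsilon-f_k\rangle+\langle h_*,f_{k+1}-h_*\rangle+C\varepsilon+o(1)\big].$$
Since $f_{k+1}-f_k\to0$, the two inner products cancel up to $C\varepsilon+o(1)$. Summing and dividing by $s_k$ gives $\limsup\|h_\varepsilon-f_k\|^2\le C\varepsilon$. Hence $f_k\to h_*$.

**Step 3: the objective.** By (8), $\liminf F_{R_k}(f_k)\ge E_*$. For the upper bound, fix $\delta\in(0,1)$ and let $k'=\lfloor(1-\delta)k\rfloor$. Sum (7) from $k'$ to $k-1$ with $\vartheta=\vartheta_{R_k}$. Since $F(\theta_k)$ is nonincreasing, this gives
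$$\limsup F_{R_k}(f_k)\le E_*+C\varepsilon+\frac{\|h_\varepsilon-\sqrt{1-\delta}\,h_*\|^2}{2\delta}.$$
Let $\varepsilon\to0$ and then $\delta\to0$. This proves (b).

**Step 4: the gradient.** By (6), the monotonicity of $\|g_k\|$, and (b),
$$\eta(k-k')\|g_k\|^2\le F(\theta_{k'})-F(\theta_k)\to-\tfrac D4\log(1-\delta).$$
Letting $\delta\to0$ gives $\limsup\|R_kg_k\|^2\le D/4$.

For $\lambda>1$, convexity gives $\langle g_k,\theta_k-\vartheta_{\lambda R_k}\rangle\ge F(\theta_k)-F(\vartheta_{\lambda R_k})$. Therefore
$$\langle R_kg_k,\lambda h_\varepsilon-h_*\rangle\ge\tfrac D2\log\lambda-C\varepsilon-o(1).$$
Let $\varepsilon\to0$, divide by $\lambda-1$, and let $\lambda\downarrow1$. We obtain $\liminf\langle R_kg_k,h_*\rangle\ge D/2$. Since $\|h_*\|^2=D$,
$$\limsup\|R_kg_k-h_*/2\|^2\le\tfrac D4-\tfrac D2+\tfrac D4=0.$$
This completes (a).

**Step 5: the shape.** With $\vartheta=\vartheta_{R_k}$, parts (a) and (b) and Lemma 9 give
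$$\int\Big(x_k\log\frac{x_k}{x_\vartheta}-x_k+x_\vartheta\Big)=F(\vartheta)-F(\theta_k)-\langle g_k,\vartheta-\theta_k\rangle\le C\varepsilon+o(1).$$
For large $k$, both masses are bounded independently of $\varepsilon$. Pinsker's inequality for finite measures therefore gives $\limsup\|x_k-x_\vartheta\|_{\mathcal L_1}^2\le C\varepsilon$. The second claim of Lemma 9 now proves (c). ∎

### B.2. Proving the remark

Here $\mathcal H$ is the Sobolev space $H^{\alpha+d/2}(X)$, with an equivalent norm. Lemma 7 and (7) remain valid, since they use only Assumption 2(i) and the continuity of $K$.

Take a smooth compactly supported $\zeta$ with $0\le\zeta\le1=\zeta(0)$. For small $r$, put
$$\vartheta=d\log(1/r)\sum_i\zeta\big((\cdot-t_i)/r\big).$$
Then $F(\vartheta)\le C-D\log(1/r)$ and $\|\vartheta\|^2\le Cr^{-2\alpha}\log^2(1/r)$. Summing (7) gives $F(\theta_k)\le F(\vartheta)+\|\vartheta\|^2/(2\eta k)$. Choose $r=k^{-1/(2\alpha')}$ with $\alpha'>\alpha$, and let $\alpha'\downarrow\alpha$. ∎

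## C. Proof of Theorem 3

Let $A_i=\nabla^2h_*(t_i)\succ0$, and take $\rho$ so small that $h_*$ is strongly convex on each $B_i$. We first show that
$$R_k\int_{B_i}fx_k\to\frac{w_i}2\operatorname{tr}\big(A_i^{-1}\nabla^2f(t_i)\big)\qquad\text{for }f\in\mathcal H_1. \tag{9}$$

Put
$$p_k(v)=R_k^{-d/2}x^{(0)}(t_i)\exp\theta_k\big(t_i+v/\sqrt{R_k}\big).$$
By Theorem 1(a), $\nabla^2\log p_k\to-A_i$ locally uniformly. Moreover, for large $k$, $\nabla^2\log p_k\preceq-cI$ on the whole rescaled ball.

By Theorem 1(c), $p_k\to w_i\mathcal N(\cdot\,;A_i^{-1})$ in measure on the unit ball. Hence the affine Taylor parts of $\log p_k$ at $0$ converge. It follows that $p_k$ converges pointwise and that $p_k(v)\le Ce^{C|v|-c|v|^2/2}$. Since $|R_kf(t_i+v/\sqrt{R_k})|\le C|v|^2$, dominated convergence proves (9).

For $f\in\mathcal H_1$, we also have $R_k\int fx_k=\langle f,R_kg_k\rangle\to\frac12\langle f,h_*\rangle$. Subtracting (9),
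$$R_k\int_{X\setminus U}fx_k\to\Lambda(f):=\frac12\langle f,h_*\rangle-\frac12\sum_iw_i\operatorname{tr}\big(A_i^{-1}\nabla^2f(t_i)\big).$$
The choice $f=h_0$ shows that the measures $R_kx_k\mathbf 1_{X\setminus U}$ have bounded mass. By Assumption 2(iii), restrictions of elements of $\mathcal H_1$ are dense in $C(X\setminus U)$. The measures therefore converge weakly to some $\nu\ge0$ with $\int f\,\mathrm d\nu=\Lambda(f)$ on $\mathcal H_1$. This identity determines $\nu$ independently of $\rho$.

By (4), $\Lambda(h_*)=D/2-D/2=0$, so $\nu$ is carried by $\{h_*=0\}$. Finally, $-\Lambda$ is the derivative at $h_*$ of the strictly concave function $J-\frac14\|\cdot\|^2$ along $\mathcal H_1$. So $\nu=0$ exactly when $h_*=h_\circ$, and this holds exactly when $h_\circ\in\mathcal C$. ∎

## D. Proof of Theorem 4

Inequality (7) is no longer available. We instead project out the values of $\theta_k$ on $S$, which may oscillate, and show that the rest of $\theta_k$ is affected only by the time averages of the spike masses.

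We use the strong law for square-integrable martingales (Neveu, 1975, Chapter VII): almost surely, $M_n=\mathcal O((1+\langle M\rangle_n)^{3/5})$, where $\langle M\rangle$ is the predictable quadratic variation. All statements below hold almost surely, and constants may depend on the sample path. In Steps 4–6, the parameter $\varepsilon$ ranges over the rationals.

Call a sequence $(e_k)$ *negligible* if $\sum_{k<n}\eta_ke_k=o(s_n)$. Put
$$\xi_k=\mu_k-\mu,\qquad a_k=\sum_i|\theta_k(t_i)|,\qquad \Sigma_n=\sum_{k<n}\eta_ka_k,\qquad M_n=\sum_{k<n}\eta_k\int\theta_k\,\mathrm d\xi_k.$$

**Step 1: the noise.** By Lemma 7, $\|\theta_k\|\le Cs_k$ and $x_k(t_i)Z_{t_i}(\theta_k)\le\bar m$. Lemma 8(a) then gives $\theta_k(t_i)\le C\log2s_k$, and so
$$-\int\theta_k\,\mathrm d\mu\ge ca_k-C\log2s_k. \tag{10}$$
For $h\in\mathcal C$, we have $\langle h,g_k\rangle=\int hx_k\ge0$. Using also $\theta e^\theta\ge-1$, we obtain, uniformly in $h\in\mathcal C$,
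$$\|\theta_{k+1}+h\|^2\le\|\theta_k+h\|^2+\eta_k(C\log2s_k-ca_k)+2(M_{k+1}-M_k). \tag{11}$$
With $h=0$, this gives $c\Sigma_n\le Cs_n\log2s_n+2M_n$.

Since $|a_{k+1}-a_k|\le C\eta_k$, summing the increments of $a_k^2$ gives $a_n^2\le C(\Sigma_n+s_n)$. Hence $\langle M\rangle_n\le C(\Sigma_n+s_n)^{3/2}$, and so $|M_n|\le C(\Sigma_n+s_n)^{9/10}$. It follows that
$$\Sigma_n\le Cs_n\log2s_n,\qquad\max_{k\le n}|M_k|=o(s_n). \tag{12}$$

**Step 2: the sequence $f_k$ is bounded.** Take $\vartheta=\vartheta_{R_n}$ with $\varepsilon=\frac12$. Then $|\vartheta(t_i)|\le C\log2s_n$, while $\sum_{k<m}\eta_k\xi_k=\mathcal O(s_m^{3/5})$. Expanding $\|\theta_{k+1}-\vartheta\|^2$ and using convexity and (12), we get
$$\|\theta_m-\vartheta\|^2+2\sum_{k<m}\eta_k\big[F(\theta_k)-F(\vartheta)\big]\le Cs_n\qquad(m\le n).$$
As in Step 1 of Appendix B.1, this implies $\|f_k\|\le C$.

For $k\le n$, the numbers $F(\theta_k)+\frac D2\log R_n$ are therefore at least $-C$, by Lemma 8(a). By the last display, their $\eta_k$-weighted sum over $k<n$ is at most $Cs_n$. By (10), they are also at least $ca_k-C\log2s_n$. Hence
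$$\sum_{k<n}\eta_k\,(a_k-C\log2s_n)_+\le Cs_n. \tag{13}$$

**Step 3: the distance $\Delta_k=\operatorname{dist}_{\mathcal H}(f_k,\mathcal C)$ tends to zero.** Fix $\varepsilon>0$. We claim that there is $c_\varepsilon>0$ such that, for large $k$, $\Delta_k\ge\varepsilon$ implies $a_k\ge c_\varepsilon R_k$.

Suppose not. Then along a subsequence we have $\Delta_k\ge\varepsilon$, $f_k\to0$ on $S$, and $f_k\rightharpoonup f$. Lemma 7 forces $f\ge0$, so $f\in\mathcal C\subset\mathcal H_1$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_1$. Since $\mathcal H_1$ has finite codimension, $\|f_k-\Pi f_k\|\to0$.

The function $\Pi f_k-f$ lies in $\mathcal H_1$ and tends to zero in $C^2$. By Taylor's formula, $|\Pi f_k-f|\le\tau_kh_0$ for some $\tau_k\to0$. Thus $\Pi f_k+\tau_kh_0\in\mathcal C$, which contradicts $\Delta_k\ge\varepsilon$. The claim follows.

Now apply (11) with $h$ the point of $\mathcal C$ nearest to $-\theta_k$. By the claim, there is $k_0$ such that
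$$s_{k+1}\Delta_{k+1}^2\le s_k\Delta_k^2+2(M_{k+1}-M_k)\quad\text{whenever }k\ge k_0\text{ and }\Delta_k\ge\varepsilon.$$
Given $n\ge k_0$, let $m\in[k_0,n]$ be the least index such that $\Delta_k\ge\varepsilon$ for all $m\le k<n$. Either $m=k_0$ or $\Delta_{m-1}<\varepsilon$. In both cases $R_m\Delta_m\le\varepsilon R_n+\mathcal O(1)$. Summing from $m$ to $n-1$ and using (12) gives $\limsup\Delta_n\le\varepsilon$.

So $\Delta_k\to0$, and in particular $a_k=o(R_k)$. Together with (12) and (13), this gives
$$\sum_{k<n}\eta_ka_k^2\le C\Sigma_n\log2s_n+Cs_n\max_{k<n}a_k=o(R_n^3).$$

Put $\delta_k=\int\operatorname{dist}(\cdot,S)\,x_k$. By Cauchy–Schwarz, $\delta_k^2\le\bar m\langle h_0,g_k\rangle$, and therefore
$$\sum_{k<n}\eta_k\delta_k^2\le-\bar m\langle h_0,\theta_n\rangle\le CR_n.$$
Another application of Cauchy–Schwarz shows that
$$\delta_k^2,\quad\delta_k\quad\text{and}\quad a_k\delta_k\quad\text{are negligible.} \tag{14}$$

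**Step 4: a lower bound on the drift.** Let $P$ be the orthogonal projection onto the span of the $K(\cdot,t_i)$. Then $Pf=\sum_if(t_i)\chi_i$, where $\chi_i$ lies in that span and $\chi_i(t_j)=\mathbf 1_{i=j}$. Fix $\varepsilon$ and define
$$V_k=(I-P)\theta_k+R_kh_\varepsilon,\qquad m_{ik}=\int_{B_i}x_k,$$
$$\Psi_i(f)=\tfrac12\log\det\big([\nabla^2f(t_i)]_++\varepsilon\nabla^2h_0(t_i)\big).$$
Here $[\cdot]_+$ is the positive part of a symmetric matrix. Each $\Psi_i$ is Lipschitz and weakly continuous on $\mathcal H$. Since $V_k$ vanishes on $S$, we have $\langle g_k,V_k\rangle=\int V_kx_k$.

Outside $U$, we have $V_k\ge\theta_k+b_k$, where $b_k=\varepsilon\rho^2R_k-Ca_k\to\infty$. Since $(\theta+b)e^\theta\ge-e^{-b}$, this region contributes at least $-o(1)$.

On $B_i$, we have $V_k=\psi+\mathcal O(a_k|t-t_i|)$, where $\psi=\theta_k-\theta_k(t_i)+R_kh_\varepsilon$. Jensen's inequality gives
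$$\int_{B_i}\psi x_k\ge-m_{ik}\log\Big(\frac1{m_{ik}}\int_{B_i}e^{-\psi}x_k\Big)=m_{ik}\log\frac{Z_{t_i}(\theta_k)}{Z_{t_i}(-R_kh_\varepsilon)}.$$
By dominated convergence, $R^{d/2}Z_{t_i}(-Rh_\varepsilon)\to(2\pi)^{d/2}e^{-\Psi_i(h_*)}$. By Step 3, every weak limit point of $(f_k)$ lies in $\mathcal C$. Lemma 8(b) therefore shows that the last logarithm is at least $\beta_{ik}-o(1)$, where
$$\beta_{ik}=\Psi_i(h_*)-\Psi_i(f_k).$$
Consequently,
$$\langle g_k,V_k\rangle\ge\sum_im_{ik}\beta_{ik}-Ca_k\delta_k-o(1). \tag{15}$$

**Step 5: averaging the masses.** Testing the update against $\chi_i$ gives
$$\eta_k(m_{ik}-w_i)=\langle\chi_i,\theta_k-\theta_{k+1}\rangle+\eta_k\xi_k(\{t_i\})+\mathcal O(\eta_k\delta_k).$$
The sequence $\beta_{ik}$ is bounded, is determined by $\mu_0,\dots,\mu_{k-1}$, and has increments $\mathcal O(\eta_k/R_k)$. Multiply the identity by $\beta_{ik}$ and sum over $k<n$.

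- The first term contributes $o(s_n)$ by summation by parts, since $|\langle\chi_i,\theta_k\rangle|\le Ca_k=o(R_k)$.
- The second gives a martingale with quadratic variation $\mathcal O(s_n)$, so it contributes $o(s_n)$.
- The third contributes $o(s_n)$ by (14).

We may thus replace $m_{ik}$ by $w_i$ in (15), at the cost of a negligible sequence.

Let $\hat f_k$ be the point of $\mathcal C$ nearest to $f_k$. By Step 3, the inequality $J(h_\varepsilon)\ge J(h_*)$, and (4),
$$\sum_iw_i\beta_{ik}=J(h_\varepsilon)-J(\hat f_k+\varepsilon h_0)+o(1)\ge\tfrac12\langle h_*,h_*-f_k\rangle-C\varepsilon-o(1).$$
Hence, for some negligible sequence $(e_k)$,
$$\langle g_k,V_k\rangle\ge\tfrac12\langle h_*,h_*-f_k\rangle-C\varepsilon-e_k. \tag{16}$$

**Step 6: conclusion.** We have
$$V_{k+1}-V_k=-\eta_k(I-P)g_k+\frac{\eta_k}{R_k+R_{k+1}}h_\varepsilon,\qquad V_k=R_k(h_\varepsilon-f_k+o(1)).$$
A unit vector of $\mathcal H$ that vanishes on $S$ is bounded by $C\operatorname{dist}(\cdot,S)$. Thus $\|(I-P)g_k\|\le C\delta_k$, and
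$$\|V_{k+1}\|^2-\|V_k\|^2\le\eta_k\big[-2\langle g_k,V_k\rangle+\langle h_\varepsilon,h_\varepsilon-f_k\rangle+C\delta_k^2+o(1)\big].$$
By (14) and (16), summation gives $\|V_n\|^2\le C\varepsilon s_n+o(s_n)$. Letting $\varepsilon\to0$ proves (a).

By (a), for small $\rho$ and large $k$, the functions $f_k$ are uniformly strongly convex on $B_i$, and their minimizers tend to $t_i$. Rescale by $\sqrt{R_k}$ around these minimizers. Dominated convergence then gives (b).

The quantity in (c) equals $R_k\int f_kx^*+\mathcal O(1)$. Since $h_*$ is nonnegative, continuous and nonzero, $\int h_*x^*>0$, and (c) follows. ∎

## E. Proofs for the Examples

### E.1. Proving Proposition 5

The Gaussian kernel on the line is totally positive: $\det[K(y_i,y_j')]\ge0$ for all increasing sequences $(y_i)$ and $(y'_j)$ (Karlin, 1968).

For small $\delta>0$, let $T$ be the increasing list of the $2N$ nodes $t_i,t_i+\delta$. The functions in $\mathcal H$ that vanish on $T$ have reproducing kernel
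$$K^\delta(t,t')=\frac{\det K[(T,t),(T,t')]}{\det K[T,T]}.$$
Fix $t,t'\notin S$. For small $\delta$, sorting the rows and columns moves each of $t$ and $t'$ past an even number of nodes. Hence $K^\delta(t,t')\ge0$.

As $\delta\to0$, the vectors $K(\cdot,t_i)$ and $(K(\cdot,t_i+\delta)-K(\cdot,t_i))/\delta$ converge to a basis of $\mathcal H_1^\perp$. So $K^\delta\to K_1$, and $K_1\ge0$ everywhere by continuity. The nonnegative function $K_1(t,\cdot)$ vanishes at $t_i$, and therefore $\partial_{t'}^2K_1(t,t_i)\ge0$.

The stationarity condition for $h_\circ$ reads
$$h_\circ=\sum_i\gamma_i\,\partial_{t'}^2K_1(\cdot,t_i),\qquad\gamma_i=w_i/h_\circ''(t_i)>0.$$
Thus $h_\circ\ge0$, so $h_*=h_\circ$ and $\nu=0$. Differentiating twice at $t_i$ gives the scaling equations. Conversely, any positive solution of those equations defines a stationary point, which must be $h_\circ$. This proves uniqueness. The formula for the variance follows from Theorem 1(c). ∎

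### E.2. Proving Proposition 6

Use coordinates $z=(r\cos\varphi,r\sin\varphi)$ centered in the square and measured in units of $b$, with the ray $\varphi=0$ pointing toward the chosen corner. That ray stays in $X$ up to $r=5\sqrt2$. Let $\delta$ be the radius of the pentagon.

By Steinwart et al. (2006), $\mathcal H$ consists of the restrictions to $X$ of the functions $e^{-r^2/2}p(z)$ with
$$p=\sum_{m,n}p_{mn}z_1^mz_2^n,\qquad\|p\|^2=\sum_{m,n}m!\,n!\,p_{mn}^2<\infty,$$
and this correspondence is an isometry. The norm is invariant under rotations and reflections. By uniqueness, the function $p_\delta$ that corresponds to $h_\circ$ has all the symmetries of the pentagon.

Every $p$ with these symmetries has an expansion
$$p=c_0+c_2r^2+c_4r^4-c_5r^5\cos5\varphi+\text{remainder}.$$
For $j\le2$ and $r\le1$, the $j$-th derivatives of the remainder are $\mathcal O(\|p\|r^{6-j})$. Define four linear functionals, evaluated at $(r,\varphi)=(\delta,0)$:
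$$\lambda_0=p,\qquad\lambda_2=\frac{\partial_rp}{2\delta},\qquad\lambda_4=\frac{\partial_r^2p-\partial_rp/\delta}{8\delta^2},\qquad\lambda_5=\frac{\partial_\varphi^2p}{25\delta^5}.$$
Then $\lambda_j=c_j+\mathcal O(\delta\|p\|)$.

For symmetric $p$, membership in $\mathcal H_1$ means $\lambda_0=\lambda_2=0$. In that case, by reflection symmetry, the Hessian of $p$ at each vertex has eigenvalues $8\delta^2\lambda_4$ and $25\delta^3\lambda_5$. So $p_\delta$ maximizes
$$\tfrac52\log(\lambda_4\lambda_5)-\tfrac14\|p\|^2\quad\text{subject to }\lambda_0=\lambda_2=0\text{ and }\lambda_4,\lambda_5>0$$
over symmetric $p$.

The maximizer lies in the span of the representers of the four functionals. As $\delta\to0$, these converge to nonzero multiples of the mutually orthogonal polynomials $1$, $r^2$, $r^4$ and $r^5\cos5\varphi$. Their Gram matrix thus has an invertible limit, and $p_\delta$ converges to the solution of the problem with $c_j$ in place of $\lambda_j$.

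Expanding in monomials gives
$$\|r^4\|^2=24+16+24=64,\qquad\|r^5\cos5\varphi\|^2=120+1200+600=1920.$$
The limiting solution therefore has $64c_4^2=1920c_5^2=5$. It is a positive multiple of
$$r^4\big(\sqrt{30}-r\cos5\varphi\big).$$
This function is negative at $(r,\varphi)=(6,0)$, which lies in $X$. Hence $h_\circ$ takes a negative value on $X$ for all small $\delta$, and Theorem 3 gives $\nu\ne0$. ∎
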